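\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathsf{P}}
\renewcommand{\d}{\mathsf{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\title{Identification of longitudinal mediational effects\\ on time grids anchored at future events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal mediation methods require hospital records to be cut into ordered timepoints. To keep intubation and acute kidney injury in the right order, Gilbert et al.\ (2024) lay out each patient's windows backward from an event that has not yet happened when the windows begin. We ask when the identifying formula on such a grid approaches the continuous-time causal effect. We give a necessary and sufficient condition covering every rule, deterministic or randomized, that builds a grid through a patient's event times from those times. A sequence of rules is consistent in all regular nonparametric models, with arbitrary time-varying confounding, if and only if it is consistent in one explicit test model with no covariates and an inert treatment. For windows of nominal length $h$, with the leftover time shared among the first $r$ windows, the condition is $rh\to0$. Taking $r=1$ minimizes the leading bias in the test model among all rules with the same budget of timepoints. Dividing the time equally leaves a bias that survives unlimited refinement, and it can give an inert treatment direct and indirect effects of opposite signs.
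\end{abstract}

\section{Introduction}\label{sec:intro}

Mediation analysis with time-varying treatments and mediators has a well-developed theory in discrete time. Interventional effects, which replace a patient's mediator by a random draw from a counterfactual distribution, are identified even when treatment affects the confounders of the mediator \citep{vt17}, and they admit efficient estimators \citep{dwr23}. \citet{gilbert24} extended this theory to longitudinal modified treatment policies, which alter the treatment a patient was about to receive \citep{lmtp23}. They used it to study whether intubation affects the survival of COVID-19 patients through acute kidney injury (AKI).

Hospital records do not arrive in discrete time, and the choice of grid matters \citep{zjs11,sofrygin19,adams20,fg20}. \citet{sc23} calculate the resulting bias in a linear diffusion model and show that it vanishes as an equally spaced grid is refined. \citet{tz26} show how the identifying formula depends on the order of events within a window. These works use grids chosen without reference to a patient's future. Continuous-time theories let timepoints vary between patients, but their timepoints are stopping times \citep{rytgaard22,ryalen26}.

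The application in \citet{gilbert24} does something different. To preserve the ordering that their model requires, they anchor each record at the patient's first intubation or AKI and work backward to admission in windows of about 24 hours. Patients with neither event are anchored at death or censoring. The position of the first window therefore depends on something that happens days later. When is this legitimate?

Related dangers are known in other designs. Choosing referent times relative to the event can bias a case-crossover study, while choosing them from a fixed partition of the calendar does not \citep{ll00,janes05}. Indexing records by the time of the outcome distorts the evaluation of prediction models \citep{sherman17}. We know of no corresponding theory for the longitudinal g-formula.

We give a complete answer for rules that construct the grid from the event times. Each rule has a single positive number attached to it, the size of its bias in a simple test model. Convergence of this number to zero is necessary and sufficient for convergence of the mediation parameter in every regular model. No Markov or parametric structure is assumed for the covariates, and no regularity is assumed for the rule. We then apply the criterion to windows of approximately equal length. Validity turns on how the leftover hours are allocated when the time to an event is not a whole number of windows. One natural allocation is consistent and, in the test model, asymptotically optimal. Another can produce inconsistent mediation, meaning direct and indirect effects of opposite signs, for a treatment that affects nothing.

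Section~\ref{sec:setup} sets out the model and the grids. Section~\ref{sec:ident} gives the characterization. Section~\ref{sec:app} treats the windows of the intubation study, and Section~\ref{sec:disc} discusses limitations. Proofs are in the supplement.

\section{Model setup}\label{sec:setup}

\subsection{Notation}

A patient is followed over $(0,\tau)$. The event history $X$ is a finite set of pairs $(t,e)$, where $t$ is a time and $e$ belongs to a finite set $\cE$ of types. The types comprise a set $\cA$ of treatment changes, the onset $m$ of the mediator, death, and any other events of interest. Censoring may be included in $\cA$. As with AKI, the mediator occurs at most once, at time $M\in(0,\tau)\cup\{\infty\}$. We write $X_t$ for the events strictly before $t$, $N(t)$ for the number of events in $(0,t]$, and $N=N(\tau)$. The covariate $L(t)$ takes values in a standard Borel space and may contain baseline variables and any summary of the past. The outcome is $Y\in[0,1]$.

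\begin{definition}
An \emph{anchored rule} $\R$ is a Markov kernel that takes the set of all of a patient's event times and returns a finite grid $0<T_1<\dots<T_K<\tau$ containing them.
\end{definition}

Every $T_k$ may depend on every event time, including later ones. Let $E_k$ be the type of the event at $T_k$, with $E_k=0$ if there is none. The history available to the analyst at timepoint $k$ is
\[
H_k=\bigl(T_1,L(T_1),E_1,\dots,T_{k-1},L(T_{k-1}),E_{k-1},T_k,L(T_k)\bigr).
\]
Following the order in \citet{gilbert24}, the next variable is the treatment $A_k$, equal to $E_k$ if $E_k\in\cA$ and to $0$ otherwise. It is followed by the mediator $M_k=\one(E_k=m)$ and then by any other event. We write $B_k$ for the part of $H_k$ that records only $T_1,\dots,T_k$ and which of the first $k-1$ timepoints were events.

\subsection{Structural equation model and definition of causal effects}

For an exogenous variable $U$ and measurable functions $f$, defined on all finite histories, let
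\[
L(t)=f_L(t,X_t,U),\qquad \alpha_e(t)=f_e(t,X_t,L(t)),\qquad Y=f_Y(X,U).
\]
Each type $e$ has its own unit-rate Poisson process on $(0,\tau)\times(0,\infty)$. An event of type $e$ occurs at $t$ when that process has a point $(t,v)$ with $v\le\alpha_e(t)$. Thus $\alpha_e$ is the rate of events of type $e$. All rates are zero after death, and $\alpha_m$ is zero after onset.

A modified treatment policy $\d$ replaces a treatment change $a\in\cA$ that is about to occur by $\d_t(a)=\d(a,t,X_t,L(t))\in\cA\cup\{0\}$, where $0$ means no change. We set $\d_t(0)=0$. Under the policy, changes of type $a$ occur at rate
\[
\alpha^{\d}_a(t)=\sum_{a'\in\cA:\ \d_t(a')=a}\alpha_{a'}(t).
\]
Replacing intubation by noninvasive support and preventing censoring are both of this form.

Fix two policies $\d'$ and $\d^\star$. Let $\lambda$ be the distribution of $M$ under $\d^\star$, and let $J\sim\lambda$ be independent of the patient. Let $Y(\d',t)$ be the outcome under $\d'$ when spontaneous onset is suppressed and onset is imposed at $t$, provided $t<\infty$ and the patient is then alive. The parameter of interest is
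\[
\theta(\d',\d^\star)=\E[Y(\d',J)]=\int\varphi(t)\,\lambda(dt),\qquad \varphi(t)=\E[Y(\d',t)].
\]
The interventional direct and indirect effects are
\[
DE=\theta(\d',\d^\star)-\theta(\d^\star,\d^\star),\qquad IE=\theta(\d',\d')-\theta(\d',\d^\star).
\]
These are the continuous-time versions of the estimands in \citet{gilbert24}.

\section{Identification of mediation effects on anchored grids}\label{sec:ident}

\subsection{Assumptions}

We call a model, together with its two policies, \emph{regular} if it satisfies the following.

\begin{assumption}[Exchangeability]\label{a:exch}
The variable $U$ and the Poisson processes are mutually independent.
\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
For each $\d\in\{\d',\d^\star\}$:
\begin{enumerate}[(i)]
\item $\alpha_a^{\d}(t)>0$ implies $\alpha_a(t)>0$, for $a\in\cA$;
\item at times where the density of $M$ under $\d$ is positive, $\alpha_m$ is positive for every living patient without previous onset.
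\end{enumerate}
\end{assumption}

\begin{assumption}[Bounded rates and regular paths]\label{a:reg}
There is a constant $C$ with $\sum_e\alpha_e\le C$. For every value of $(X,U)$, the functions $t\mapsto\alpha_e(t)$, $t\mapsto\d'_t(a)$ and $t\mapsto\d^\star_t(a)$ are left-continuous with right limits on $[0,\tau]$.
\end{assumption}

The variable $U$ may confound the covariates and the outcome arbitrarily. Covariates may respond to earlier treatment and affect both the mediator and the outcome, so intermediate confounding is allowed.

\subsection{Inverse probability weighted functional}

We use the weighted form of the identifying formula \citep[Section 3.2]{gilbert24}, which remains defined when the number of timepoints is random. Let $\g_{A,k}(a)=\P(A_k=a\mid H_k)$ and $\g_{M,k}(i)=\P(M_k=i\mid H_k,A_k)$. The treatment weight is
\[
W^{\d}=\prod_{k=1}^K\frac{\sum_{a:\ \d_{T_k}(a)=A_k}\g_{A,k}(a)}{\g_{A,k}(A_k)} .
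\]

Because grids differ between patients, a drawn onset time must be converted to a timepoint. A \emph{clock} is a sequence $0=c_0\le c_1\le\cdots$ in which $c_k$ is a function of $B_k$. Draws in $(c_{k-1},c_k]$ are assigned to timepoint $k$. Examples are $c_k=T_k$, and $c_k=kh$ for windows of nominal length $h$. The set of draws compatible with a patient's record is
\[
I=\begin{cases}
(c_{k-1},c_k] & \text{if onset occurs at timepoint }k,\\
(c_k,\infty] & \text{if the patient dies at timepoint $k$ without onset},\\
\{\infty\} & \text{otherwise.}
\end{cases}
\]
The value of the formula on the grid is $\theta_\R=\int\varphi_\R\,d\lambda_\R$, where
\begin{equation}\label{eq:grid}
\varphi_\R(t)=\E\left[\frac{W^{\d'}\,\one(t\in I)\,Y}{\prod_k\g_{M,k}(M_k)}\right],\qquad
\lambda_\R(\cdot)=\E\bigl[W^{\d^\star}\one(M\in\cdot)\bigr].
\end{equation}
Define $DE_\R$ and $IE_\R$ accordingly. These quantities use the true conditional probabilities in the discretized data. A difference between $\theta_\R$ and $\theta$ is therefore not reduced by larger samples, better regressions or double robustness.

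\begin{definition}
A sequence of anchored rules $\R_n$ is \emph{consistent} if there are clocks, depending only on the rules, for which $\theta_{\R_n}\to\theta$ in every regular model.
\end{definition}

\subsection{A single test model}

Let $\P_0$ be the distribution obtained by applying the rule to the points of a unit-rate Poisson process on $(0,\tau)$. Define
\[
p_k=\P_0(T_k\text{ is an event time}\mid B_k),\qquad \Lambda(s)=\sum_{k:\ T_k\le s}p_k .
\]
These depend only on the rule.

The \emph{test model} has no covariates, mediator onset or death during follow-up. Treatments, complications and harmless events occur independently, each at rate $1/3$, and $Y=1$ if there is no complication. The policy $\d'$ prevents treatment and $\d^\star$ changes nothing. Treatment is inert, so $\theta(\d',\d^\star)=\theta(\d^\star,\d^\star)=e^{-\tau/3}$ and $DE=0$. On the grid, the probability of treatment is $p_k/3$, and the first expectation in \eqref{eq:grid} involves only patients whose events are all harmless. Hence $DE_\R=-\beta(\R)$ for every clock, where
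\begin{equation}\label{eq:beta}
\beta(\R)=e^{-\tau/3}-\E_0\left[3^{-N}\prod_{k=1}^K(1-p_k/3)^{-1}\right].
\end{equation}

\begin{theorem}[Characterization]\label{thm:main}
Every anchored rule has $\beta(\R)>0$. For any sequence of anchored rules $\R_n$, the following are equivalent:
\begin{enumerate}[(i)]
\item the sequence is consistent;
\item $\beta(\R_n)\to0$;
\item $\sup_{0\le s\le\tau}|\Lambda(s)-s|\to0$ in $\P_0$-probability.
\end{enumerate}
When they hold, one may use any clocks for which, in $\P_0$-probability,
\begin{equation}\label{eq:clock}
\max_{k\le K}|c_k-T_k|\to0,\qquad \max_{k:\ E_k\ne0}\left|\frac{c_k-c_{k-1}}{p_k}-1\right|\to0 .
\end{equation}
The choice $c_k=p_1+\dots+p_k$ always qualifies.
\end{theorem}

\begin{proof}
The proof is in Section~\ref{s:main}.
\end{proof}

The bias in the test model has the same sign for every rule: preventing the inert treatment always appears harmful. The proof bounds it below by a sum of nonnegative terms, so different defects of a rule cannot cancel. This is why a single number, which can be evaluated without patient data, controls every regular model. Condition (iii) is a discrete analogue of the characterization of the Poisson process by its compensator \citep{watanabe64,brown83}.

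Avoiding the future is not sufficient for consistency. A fixed calendar grid with the exact event times inserted never looks ahead, but it has $p_k=1$ at each event and fails (iii). The next section shows that avoiding the future is not necessary either.

\section{Motivating application}\label{sec:app}

\subsection{Background}

The windows of \citet{gilbert24} are only approximately one day long, because the time from admission to the anchor is not a whole number of days. Their text does not specify how the difference is distributed. We consider a family of rules that includes the two most natural choices.

The anchors are time $0$, the event times, and an exit time $\tau+S$ after the end of follow-up. Here $S$ is drawn independently from a fixed, bounded, nonincreasing density on $(0,\infty)$. A \emph{stretch} is the interval between consecutive anchors.

\begin{definition}
Let $h>0$ and $r\in\{1,2,\dots,\infty\}$. The rule $\R_{h,r}$ cuts a stretch of length $u$ into $j=\lceil u/h\rceil$ windows. With $\xi=j-u/h\in[0,1)$, the first $\min(j,r)$ windows have length
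\[
w=h\{1-\xi/\min(j,r)\},
\]
and the others have length $h$. The timepoints are the right endpoints that lie in $(0,\tau)$.
\end{definition}

The rule $\R_{h,1}$ counts back from the anchor in steps of exactly $h$ and leaves one short window at the start. The rule $\R_{h,\infty}$ divides the stretch equally.

Both reveal something about the future. Suppose $h$ is 24 hours and the first window lasts 20 hours. Under $\R_{h,1}$, the next anchor must fall at one of the hours $20,44,68,\dots$, so its time of day is known but any day remains possible. Under $\R_{h,\infty}$, each window is four hours short, so there are at most five of them. The analyst then knows on the first day that the anchor will come within 100 hours.

\subsection{Results}

\begin{theorem}[Windows of approximately equal length]\label{thm:windows}
\leavevmode
\begin{enumerate}[(a)]
\item Let $h\to0$, with $r$ allowed to depend on $h$. The rules $\R_{h,r}$ are consistent if and only if $rh\to0$. In that case either $c_k=T_k$ or $c_k=kh$ may be used.
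\item If $\R_n$ is any anchored rule that adds at most $n$ timepoints to the event times, then
\[
\liminf_{n\to\infty}n\,\beta(\R_n)\ge \tau^2e^{-\tau/3}/18 .
\]
The rules $\R_{h,1}$ with $h=\tau/(n-1)$ meet this budget and attain the bound.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in Section~\ref{s:windows}.
\end{proof}

To see the size and form of the failure under equal division, take $\tau=3/4$ and $S$ uniform on $(0,1/4)$, with no covariates.
\begin{itemize}
\item During $(0,1/2]$, intubation (at most once) and death each occur at rate $1/\{2(1-t)\}$.
\item During $(1/2,3/4)$, AKI occurs at rate $1/\{(1-t)(5-4t)\}$, and harmless ward transfers, which may recur, occur at rate $4/(5-4t)$.
\end{itemize}
AKI is ultimately fatal, so $Y=1$ exactly when neither death nor AKI occurs during follow-up. Let $\d'$ prevent intubation and let $\d^\star$ change nothing. This model is regular. Intubation is unconfounded and affects neither AKI nor survival for any patient, so $DE=IE=0$.

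\begin{theorem}[Spurious inconsistent mediation]\label{thm:example}
For $1/2\le s\le3/4$, let
\[
\psi(s)=\frac{1-s^2}{\sqrt3}+\frac12\left[\sqrt{b^2-\tfrac14}-2s^2\arccos\frac1{2b}\right]_{b=s}^{b=1}.
\]
In the model above, under $\R=\R_{h,\infty}$ and any clock, as $h\to0$,
\begin{align*}
DE_\R&\to\Bigl\{\psi(\tfrac12)-\tfrac{\sqrt2}{2}\Bigr\}\Bigl(1-\tfrac{\sqrt2}{8}\Bigr)\approx-0.085,\\
IE_\R&\to\psi(\tfrac12)\Bigl\{\tfrac{\sqrt2}{8}-\tfrac12\psi(\tfrac12)+\tfrac12\psi(\tfrac34)\Bigr\}\approx0.012 .
\end{align*}
\end{theorem}

\begin{proof}
The proof is in Section~\ref{s:example}.
\end{proof}

\begin{table}[ht]
\centering
\caption{True values in the example and limits of the identifying formula as $h\to0$.}\label{tab:ex}
\begin{tabular}{lrrr}
\toprule
 & Truth & $r=1$ & $r=\infty$\\
\midrule
Survival if intubation and AKI are prevented & 0.707 & 0.707 & 0.604\\
Risk of AKI if intubation is prevented & 0.177 & 0.177 & 0.157\\
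Direct effect & 0 & 0 & $-0.085$\\
Indirect effect & 0 & 0 & 0.012\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:ex} compares the two rules. Under equal division, a short window marks a patient who will soon be intubated or die. When the formula prevents the intubation, it represents that patient by others with equally short windows, who die at a higher rate. Deaths rise, and fewer patients survive to develop AKI. Every conditional probability of intubation or AKI in the example is at most $1/2$, so a search for propensity scores near one would find nothing.

The signs are those of the point estimates in \citet{gilbert24}, who report a direct effect of $-0.024$ and an indirect effect of $0.083$. We do not claim that their finding is an artifact. We have not examined their code or data, and they step forward in time after the first event, whereas $\R_{h,r}$ anchors again. The bias in Theorem~\ref{thm:example} does, however, arise entirely in the first stretch, which is the one they anchor.

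\section{Discussion}\label{sec:disc}

A grid may depend heavily on a patient's future and still be consistent, and Theorem~\ref{thm:main} says exactly when. An analyst who anchors windows at events can obtain consistency by keeping their length fixed and putting the whole remainder in the first window. Any other anchored rule can be checked through \eqref{eq:beta}.

The histories $H_k$ include the times of measurement. The negative results also hold if those times are deleted but a recorded covariate determines them, as elapsed hours would. If no recorded variable reflects window length, the regressions cannot use this information and those results do not apply. We have not treated rules that also consult event types, covariates or the outcome. Theorem~\ref{thm:main} gives no rate of convergence in a general model, and the optimality in Theorem~\ref{thm:windows}(b) concerns the test model only. Bounding the bias of a fixed rule by a power of $\beta(\R)$, uniformly over a smoothness class, would be a useful next step.

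\clearpage
\appendix
\section*{Supplementary Materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical note on notation}

For $k>K$ we set $T_k=\tau$, $E_k=0$ and $p_k=0$. The index $n$ is usually suppressed. All rules are realized on one probability space using an independent uniform variable, and limits of random variables are in probability unless stated otherwise.

We extend $\P_0$ by giving the events independent uniform types in $\cE$ and drawing $U$ independently from its true distribution. Then
\begin{equation}\label{eq:g0}
\g^0_k(e):=\P_0(E_k=e\mid U,H_k)=p_k/|\cE|\quad(e\in\cE),\qquad \g_k^0(0)=1-p_k .
\end{equation}
We use three standard facts.

\begin{enumerate}[(F1)]
\item \emph{Likelihood formula} \citep{jacod75}. Given $U$, a history with bounded predictable rates $\alpha_e$ has density
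\[
Z=\prod_{(t,e)\in X}\{|\cE|\,\alpha_e(t)\}\ \exp\Bigl\{\tau-\int_0^\tau\sum_e\alpha_e(t)\,dt\Bigr\}
\]
with respect to its distribution under $\P_0$. The same kernel generates the grid under $\P$ and $\P_0$, so $d\P=Z\,d\P_0$ jointly with the grid. As $Z$ does not depend on $n$, convergence in $\P_0$-probability implies convergence in $\P$-probability.

\item \emph{Scheff\'e's lemma.} If $Z_n\ge0$, $\E Z_n\le1$, $Z_n\to Z$ and $\E Z=1$, then $\E|Z_n-Z|\le2\E(Z-Z_n)_+\to0$.

\item A product of nonnegative adapted factors, each with conditional mean at most one given the past, is a nonnegative supermartingale. The optional stopping inequality applies to it, including at its limit.
\end{enumerate}

\section{Characterization (Theorem \ref{thm:main})}\label{s:main}

The test model is regular, so (i) implies (ii).

\subsection{The sign of the test bias}

For $z>0$ let
\[
S_z(s)=z^{N(s)}\prod_{k:\ T_k\le s}\{1+(z-1)p_k\}^{-1}.
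\]
Under $\P_0$, the factor $z^{\one(E_k\ne0)}/\{1+(z-1)p_k\}$ has conditional mean one given $B_k$. For $s<\tau$, the number of timepoints in $(0,s]$ is a stopping time of the filtration $\{\sigma(B_{k+1})\}_{k\ge0}$. Let $\mathcal B(s)$ be the associated $\sigma$-field. By (F3),
\begin{equation}\label{eq:super}
\E_0[S_z(\tau)\mid\mathcal B(s)]\le S_z(s),\qquad \E_0S_z(s)\le1 .
\end{equation}

Define a probability measure by $d\P_*=3^{-N}e^{2\tau/3}d\P_0$, and put
\[
V=e^{-\tau/3}\prod_k(1-p_k/3)^{-1},\qquad
\Pi=\prod_k\frac{(1-p_k/3)^2}{1-2p_k/3}=\prod_k\Bigl(1+\frac{p_k^2}{9-6p_k}\Bigr).
\]
Then $\E_*V=1-e^{\tau/3}\beta(\R)$ and $\E_*[V^2\Pi]=\E_0S_{1/3}(\tau)$. Expanding the square gives
\begin{equation}\label{eq:key}
2e^{\tau/3}\beta(\R)=\E_*(V-1)^2+\E_*[V^2(\Pi-1)]+\{1-\E_0S_{1/3}(\tau)\}.
\end{equation}
All three terms are nonnegative. Almost surely $p_k>0$ at each event, so $\Pi>1$ on $\{N>0\}$. Hence $\beta(\R)>0$.

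\subsection{Proof that (ii) implies (iii)}

If $\beta\to0$, then \eqref{eq:key} gives $V\to1$ and $\sum_kp_k^2\le9(\Pi-1)\to0$. These limits hold under $\P_*$, and hence under the equivalent measure $\P_0$. Since $3\log V=\Lambda(\tau)-\tau+O(\sum_kp_k^2)$, we obtain $\Lambda(\tau)\to\tau$. For each fixed $z>0$ it follows that
\begin{equation}\label{eq:L1}
S_z(\tau)\to z^Ne^{(1-z)\tau}.
\end{equation}
The limit has mean one, so the convergence holds in $L^1(\P_0)$ by (F2). In particular $\E_0S_z(\tau)\to1$, and \eqref{eq:super} yields
\begin{equation}\label{eq:mart}
\E_0\bigl|S_z(s)-\E_0[S_z(\tau)\mid\mathcal B(s)]\bigr|\to0\qquad(0\le s<\tau).
\end{equation}

Take $z>1$. The variable $z^{-N(s)}$ is bounded and $\mathcal B(s)$-measurable, so \eqref{eq:L1} and \eqref{eq:mart} give
\[
\E_0\prod_{k:\ T_k\le s}\{1+(z-1)p_k\}^{-1}
=\E_0[z^{-N(s)}S_z(s)]\to e^{(1-z)\tau}\,\E_0z^{N-N(s)}=e^{-(z-1)s}.
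\]
The product lies in $[0,1]$ and differs from $e^{-(z-1)\Lambda(s)}$ by a quantity tending to zero. Taking $z=2$ and $z=3$ shows that $e^{-\Lambda(s)}$ has limiting mean $e^{-s}$ and vanishing variance. Thus $\Lambda(s)\to s$ for each $s\in[0,\tau]$. Monotonicity of $\Lambda$ makes the convergence uniform.

\subsection{Proof that (iii) implies (i)}

Condition (iii) forces $\max_kp_k\to0$ and shows that $c_k=\Lambda(T_k)$ satisfies \eqref{eq:clock}. Fix a regular model and any clocks satisfying \eqref{eq:clock}. A function with one-sided limits on $[0,\tau]$ is a uniform limit of step functions. Therefore, for any such function $\phi$ determined by $(X,U)$,
\begin{equation}\label{eq:riemann}
\sum_k\phi(T_k)p_k\to\int_0^\tau\phi(t)\,dt .
\end{equation}

\emph{Step 1: a nearby distribution with known propensities.}
Choose integers $k_n$ with $\P_0(K>k_n)\to0$. If $k\le k_n$ and $p_k\le1/(C+2)$, set
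\[
\tilde\g_k(e)=\alpha_e(T_k)p_k\quad(e\in\cE),\qquad \tilde\g_k(0)=1-p_k\sum_e\alpha_e(T_k).
\]
Otherwise set $\tilde\g_k=\g_k^0$. With probability tending to one, the first definition applies at every $k\le K$. By \eqref{eq:g0}, the product $Z_n=\prod_{k\le k_n}\tilde\g_k(E_k)/\g^0_k(E_k)$ has $\P_0$-mean one. Under $d\tilde\P=Z_n\,d\P_0$, the conditional distribution of $E_k$ given $(U,H_k)$ is $\tilde\g_k$. This is a function of $H_k$, so it is also the conditional distribution given $H_k$ alone.

When the first definition applies, an event $(t,e)$ contributes $|\cE|\alpha_e(t)$ to $Z_n$. Each other timepoint contributes
\[
\frac{1-p_k\sum_e\alpha_e(T_k)}{1-p_k}=\exp\Bigl[p_k\Bigl\{1-\sum_e\alpha_e(T_k)\Bigr\}+O(p_k^2)\Bigr].
\]
Omitting the $N$ event timepoints from a sum in \eqref{eq:riemann} does not change its limit. Hence $Z_n\to Z$, and $\E_0|Z_n-Z|\to0$ by (F2). That is, $\tilde\P$ and $\P$ become close in total variation.

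\emph{Step 2: the true propensities.}
We use the Hellinger process argument \citep[Chapters IV and V]{js03}, which is short in discrete time. Let $\g_k(e)=\P(E_k=e\mid H_k)$ and
\[
\eta_k=\frac12\sum_{e\in\cE\cup\{0\}}\Bigl\{\sqrt{\g_k(e)}-\sqrt{\tilde\g_k(e)}\Bigr\}^2,\qquad \eta=\sum_k\eta_k .
\]
Put $\mathcal F_{2k-1}=\sigma(H_k)$ and $\mathcal F_{2k}=\sigma(H_k,E_k)$. Let $D_j$ be the density of the absolutely continuous part of $\tilde\P$ with respect to $\P$ on $\mathcal F_j$. Then $D_j$ is a nonnegative $\P$-supermartingale with $D_{2k}=D_{2k-1}\tilde\g_k(E_k)/\g_k(E_k)$. By Fatou's lemma its limit satisfies $\E|D_\infty-1|\le\E_0|Z_n-Z|\to0$. Also
\[
\E\Bigl[\sqrt{\tilde\g_k(E_k)/\g_k(E_k)}\Bigm|H_k\Bigr]=1-\eta_k\le e^{-\eta_k}.
\]
Using this at even steps and Jensen's inequality at odd steps shows that $\sqrt{D_j}\exp(\sum_{k\le j/2}\eta_k)$ is a supermartingale with mean at most one. Consequently
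\[
\E\bigl[\sqrt{D_\infty}(e^\eta-1)\bigr]\le1-\E\sqrt{D_\infty}\to0,
\]
and $\eta\to0$ under $\P$.

Let $\epsilon_k=\sum_{e\in\cE}|\g_k(e)-\alpha_e(T_k)p_k|$, a function of $H_k$. Apply the inequality $|x-y|\le(\sqrt x-\sqrt y)^2+2\sqrt y\,|\sqrt x-\sqrt y|$ and then Cauchy--Schwarz. With probability tending to one,
\begin{equation}\label{eq:sum}
\sum_k\epsilon_k\le2\eta+2\sqrt{2\eta\,C\Lambda(\tau)}\to0 .
\end{equation}
At events we need relative accuracy. Given $H_k$, the probability that $E_k\neq0$ and $\epsilon_k>\delta\g_k(E_k)$ is at most $|\cE|\epsilon_k/\delta$. Summing over those $k$ for which $\epsilon_1+\dots+\epsilon_k\le\delta^2$ gives
\[
\P\{E_k\ne0\text{ and }\epsilon_k>\delta\g_k(E_k)\text{ for some }k\}\le|\cE|\delta+\P\Bigl(\sum_k\epsilon_k>\delta^2\Bigr).
\]
Since $\delta>0$ is arbitrary and $\g_k(E_k)\le Cp_k+\epsilon_k$ at events, we conclude that
\begin{equation}\label{eq:ratio}
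\max_{k:\ E_k\ne0}\ \max_{e\in\cE}\ |\g_k(e)/p_k-\alpha_e(T_k)|\to0 .
\end{equation}

\emph{Step 3: treatment weights.}
Let $\d\in\{\d',\d^\star\}$ and write $\g_k(\cA)=\sum_{a\in\cA}\g_k(a)$. By \eqref{eq:sum}, $\max_k\sum_{e\in\cE}\g_k(e)\to0$. A timepoint with $A_k=0$ contributes
\[
1+\frac{\sum_{a\in\cA:\ \d_{T_k}(a)=0}\g_k(a)}{1-\g_k(\cA)}
\]
to $W^\d$. Apply \eqref{eq:riemann} and \eqref{eq:sum} to the logarithms of these factors. Apply \eqref{eq:ratio} to the finitely many others, noting that an observed event almost surely has positive rate. This gives
\[
W^{\d}\to W^{\d}_\infty:=\prod_{(t,a)\in X,\ a\in\cA}\frac{\alpha_a^{\d}(t)}{\alpha_a(t)}\ \exp\int_0^\tau\sum_{a\in\cA}\{\alpha_a(t)-\alpha_a^{\d}(t)\}\,dt .
\]
By (F1) and Assumption~\ref{a:pos}(i), $W^\d_\infty$ is the density of $(X,U)$ under $\d$ with respect to $\P$, and it has mean one. By (F3), $\E W^\d\le1$. So the convergence holds in $L^1(\P)$, and $\lambda_\R\to\lambda$ in total variation.

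\emph{Step 4: mediator weights.}
For fixed $t$, let $m_k(t)$ indicate that the patient is alive just before $T_k$ and that $c_{k-1}<t\le c_k$. This is a function of $H_k$, and $\one(t\in I)\le\prod_{k\le K}\one\{M_k=m_k(t)\}$. By (F3), the weight multiplying $Y$ in \eqref{eq:grid} has mean at most one. In particular $0\le\varphi_\R\le1$, so Step 3 and Fubini's theorem give
\[
\theta_\R=\int\varphi_\R\,d\lambda+o(1)=\E[W^{\d'}W_MY]+o(1),\qquad W_M=\frac{\lambda(I)}{\prod_k\g_{M,k}(M_k)},
\]
where $\E[W^{\d'}W_M]\le1$.

On $(0,\tau)$, the measure $\lambda$ has density $\ell(t)$ equal to the mean of $\alpha_m(t)$ under $\d^\star$. Its hazard $\nu$ is at most $C$. By Assumption~\ref{a:reg} and dominated convergence, $\ell$ has one-sided limits. It therefore has countably many discontinuities, and is almost surely continuous at the observed onset time.

We have $\g_{M,k}(1)=\one(A_k=0)\g_k(m)/\{1-\g_k(\cA)\}$. As in Step 3, the product of the factors $\g_{M,k}(0)$ over timepoints with $M_k=0$ tends to $\exp(-\int\alpha_m)$. If onset occurs at timepoint $k$, then $\g_{M,k}(1)/p_k\to\alpha_m(M)$ by \eqref{eq:ratio}, and $\lambda(I)/p_k\to\ell(M)$ by \eqref{eq:clock}. Let $\zeta$ be the earliest of onset, death and $\tau$. If there is no onset, $\lambda(I)\to\lambda((\zeta,\infty])$. Writing $\ell$ and $\lambda$ in terms of $\nu$, we obtain
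\[
W_M\to W_{M,\infty}:=\Bigl\{\frac{\nu(M)}{\alpha_m(M)}\Bigr\}^{\one(M<\infty)}\exp\int_0^\zeta\{\alpha_m(t)-\nu(t)\}\,dt .
\]
Imposing onset at the independent time $J$ gives the mediator the rate $\nu$ until $\zeta$. By (F1) and Assumption~\ref{a:pos}, $W_\infty^{\d'}W_{M,\infty}$ is thus the density of $(X,U)$ under the joint intervention, and it has mean one. By (F2), $\E[W^{\d'}W_MY]\to\E[Y(\d',J)]=\theta$. \qed

\section{Windows of approximately equal length (Theorem \ref{thm:windows})}\label{s:windows}

A stretch with $j$ windows, the first of length $w$, has length $u_j(w)=jh-\min(j,r)(h-w)$. If its length has density $f$, then a change of variables shows that $(j,w)$ has joint density
\begin{equation}\label{eq:joint}
\min(j,r)\,f\{u_j(w)\}\ \one\{0\le\min(j,r)(h-w)<h\}.
\end{equation}

\emph{Part (a), sufficiency.} Suppose $rh\to0$. Under $\P_0$, consider a stretch starting at $s_0$. Earlier windows are functions of the event times up to $s_0$. Given the past, the length of the stretch therefore has density $f(u)=e^{-u}$ for $u<\tau-s_0$, continued by $e^{-(\tau-s_0)}$ times the shifted density of $S$. The supremum and total variation of $f$ are bounded uniformly in $s_0$.

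If $r(h-w)<h$, the indicator in \eqref{eq:joint} is one for every $j$. At the $j$th timepoint of the stretch, the conditional probability of an event is then
\begin{equation}\label{eq:p}
\frac{\min(j,r)e^{-u_j}}{\sum_{i\ge j}\min(i,r)f(u_i)}=\frac{\min(j,r)}{r}\,h\,\{1+O(rh)\},
\end{equation}
uniformly in $s_0$, $j$ and $w$. Indeed, the $u_i$ with $i\ge r$ are spaced $h$ apart and there are fewer than $r$ others, so the denominator is $(r/h)\{e^{-u_j}+O(rh)\}$, with $e^{-u_j}\ge e^{-\tau}$.

With probability tending to one, every stretch has more than $r$ windows, which implies $r(h-w)<h$. Summing \eqref{eq:p} then gives $\sup_s|\Lambda(s)-s|=O\{(N+1)rh\}$, which is condition (iii). On the same event, $p_k=h\{1+O(rh)\}$ and $T_k-T_{k-1}=h$ at each event timepoint, and $|kh-T_k|\le(N+1)h$ for $k\le K$. So both clocks satisfy \eqref{eq:clock}.

\emph{Part (a), necessity.} Suppose the rules are consistent but $rh\ge c$ along a subsequence, for some $c\in(0,\tau)$. Let $F=\{h-T_1>h^2/c\}$, which belongs to $\mathcal B(0)=\sigma(T_1)$. In terms of the first stretch, for $h<\tau$,
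\[
F=\{\min(j,r)h<c\,\xi\}.
\]
On $F$ we have $jh<c<\tau$, so the first anchor is an event and $N\ge1$. By \eqref{eq:mart} at $s=0$ and \eqref{eq:L1}, for every $z\in(0,1)$,
\[
\P_0(F)=\E_0\bigl[z^Ne^{(1-z)\tau}\one(F)\bigr]+o(1)\le ze^\tau+o(1).
\]
Thus $\P_0(F)\to0$. But $F$ contains $\{jh\le c/2,\ \xi>1/2\}$, whose probability tends to $(1-e^{-c/2})/2>0$. This is a contradiction.

\emph{Part (b).} For the lower bound it suffices to consider a subsequence along which $n\beta$ is bounded. Then $\beta\to0$, so $V\to1$ and $\Lambda(\tau)\to\tau$. Since $K\le n+N$, Cauchy--Schwarz gives
\[
n(\Pi-1)\ge\frac n9\sum_kp_k^2\ge\frac{n\Lambda(\tau)^2}{9(n+N)}\to\frac{\tau^2}{9}.
\]
Fatou's lemma applied to the second term of \eqref{eq:key} proves the bound.

Under $\R_{h,1}$, a stretch of length $u$ ending in an event contains at most $u/h$ added timepoints. The last stretch contains at most $(\tau-s_0)/h+1$. The total is at most $\tau/h+1=n$. With $r=1$, equation \eqref{eq:p} always applies, so $p_k=h+O(h^2)$ uniformly for $k\le K$. Also $|Kh-\tau|\le(N+1)h$. For small $h$, the martingale defining $S_{1/3}$ is therefore dominated by a constant times $e^N$, and the last term of \eqref{eq:key} is zero. Further,
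\[
\log V=O\{(N+1)h\},\qquad \log\Pi=\tau h/9+O\{(N+1)h^2\}.
\]
Under $\P_*$, $N$ is Poisson and has all exponential moments. The first term of \eqref{eq:key} is thus $O(h^2)$, and the second is $\tau h/9+O(h^2)$. Hence $\beta(\R_{h,1})=e^{-\tau/3}\tau h/18+O(h^2)$. \qed

\section{Spurious inconsistent mediation (Theorem \ref{thm:example})}\label{s:example}

Let $T$ be the first anchor after time zero. The total event rate before $T$ is $1/(1-t)$ on $(0,3/4)$, and the exit time is uniform on $(3/4,1)$. So $T$ is uniform on $(0,1)$. Write $W=W^{\d'}$ and note that $W^{\d^\star}=1$.

\emph{Step 1: the treatment weight.} By \eqref{eq:joint}, given $w$, the number of windows in the first stretch takes the value $k$ with probability proportional to $k$, for
\[
1\le k\le n_w:=\max\{k:\ k(h-w)<h,\ kw<1\}.
\]
The conditional probability that the stretch ends at its $k$th timepoint, given that it has not ended earlier, is $q_k=k/(k+\dots+n_w)$. The probability of intubation there is $q_k/2$ for $k\le i_w:=\lfloor1/(2w)\rfloor$, and zero afterward. Only the first stretch affects $W$. It has boundedly many timepoints and the probabilities of intubation are at most $1/2$, so $\E W=1$.

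For $1/2\le s\le3/4$, the conditional mean $\E[W\one(T>s)\mid w]$ is zero if $n_ww\le s$. Otherwise,
\begin{equation}\label{eq:cond}
\E[W\one(T>s)\mid w]=\P(T>s\mid w)\prod_{k\le i_w}(1-q_k/2)^{-1}.
\end{equation}
This is at most one, since $\P(T>s\mid w)\le\prod_{k\le i_w}(1-q_k)$.

As $h\to0$, the pair $(T,\xi)$ converges in distribution to two independent uniform variables. Because $h-w=\xi h/\lceil T/h\rceil$, we have $w/h\to1$, and $n_wh$ converges in distribution to $b=\min(T/\xi,1)$. The variable $b$ has density $1/2$ on $(0,1)$ and mass $1/2$ at $1$.

Along any sequence with $w/h\to1$ and $n_wh\to b>s$, we have $\P(T>s\mid w)\to1-s^2/b^2$ and $\max_{k\le i_w}q_k=O(h)$. Hence
\[
\prod_{k\le i_w}(1-q_k/2)=\{1+O(h)\}\prod_{k\le i_w}(1-q_k)^{1/2}\to\Bigl(1-\frac1{4b^2}\Bigr)^{1/2}.
\]
If $b<s$, the conditional mean is eventually zero. Bounded convergence in \eqref{eq:cond} gives
\begin{equation}\label{eq:psi}
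\E[W\one(T>s)]\to\frac{1-s^2}{\sqrt3}+\frac12\int_s^1\Bigl(1-\frac{s^2}{b^2}\Bigr)\frac{b\,db}{\sqrt{b^2-1/4}}=\psi(s).
\end{equation}
In particular $\psi(1/2)=\sqrt3/2-\pi/12\approx0.6042$ and $\psi(3/4)\approx0.2901$.

\emph{Step 2: the mediator distribution.} A patient alive and free of AKI at time $t\ge1/2$ remains free of it with probability $(5-4t)/\{8(1-t)\}$. At $t=1/2$ this is $3/4$, and the probability of being alive then is $\sqrt2/2$. Thus $\lambda_\R(\{\infty\})=1-\sqrt2/8$ under $\d^\star$.

Given $T=t\in(1/2,3/4)$, the first event is a transfer with probability $4(1-t)/(5-4t)$. Multiplying by the probability above shows that the patient avoids AKI with probability exactly $1/2$. On $\{T>1/2\}$ the weight $W$ is a function of $T$. On $\{T\le1/2\}$, either $W=0$ or the patient has died. Under $\d'$, therefore,
\[
\lambda_\R(\{\infty\})=1-\tfrac12\E[W\one(1/2<T<3/4)]\to1-\tfrac12\{\psi(\tfrac12)-\psi(\tfrac34)\}.
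\]

\emph{Step 3: the outcome.} If $Y=1$ then $I=\{\infty\}$. So $\varphi_\R(t)=0$ for finite $t$, and $\theta_\R=\varphi_\R(\infty)\lambda_\R(\{\infty\})$ for any clock.

The factors $\one(M_k=0)/\g_{M,k}(0)$ equal one up to time $1/2$. After that, an event is AKI with probability at most $1/2$, so $\g_{M,k}(0)\ge1/2$ and each factor has conditional mean one. These factors define a reweighted distribution for the successive timepoints. They are at least one along an event-free stretch. Under the reweighted distribution, each new stretch after time $1/2$ is thus the last with at least its observed probability, which is at least $1/2$. The reweighted grid is consequently finite almost surely, and the full product has conditional mean one given the record through time $1/2$.

It follows that $\varphi_\R(\infty)=\E[W^{\d}\one(\text{no death})]$ under either policy $\d$. This equals $\sqrt2/2$ for $\d^\star$, and tends to $\psi(1/2)$ for $\d'$ by \eqref{eq:psi}. Substituting these values and those of Step 2 into the definitions of $DE_\R$ and $IE_\R$ completes the proof. \qed

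\end{document}
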